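# Worst-Case Log-Optimal Portfolios for Series-Parallel Wagers

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Brian gave an exact recursive algorithm for the log-optimal portfolio when any two bets are nested or mutually exclusive and their probabilities are known. We relax both requirements. The bets may overlap in any series-parallel pattern, and only consistent lower bounds on their probabilities need be given. Provided ruin can be avoided, we find exactly a portfolio maximising the least expected growth rate compatible with the bounds. O'Brian's problem is a special case. A pattern of size $n$ takes $O(n\log n)$ arithmetic operations and comparisons, which is optimal for the class as a whole. Among systems of bets made up of complete books (partitions of the outcomes), the series-parallel ones are the only systems for which rational data always admit rational optimal stakes.

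**Keywords:** Log-optimal, portfolio, Kelly, wager, series-parallel, least favourable distribution.

## 1. Introduction

A gambler divides unit wealth among bets on events $U_\alpha$ in a finite set $\Omega$ of outcomes. A unit stake on $U_\alpha$ returns $T_\alpha\ge0$ if the event occurs, and nothing otherwise. Stakes $x_\alpha\geq 0$ with sum 1 form a *portfolio*, whose final value is

$$X(\omega)=\sum_{\alpha:\ \omega\in U_\alpha}x_\alpha T_\alpha .$$

Kelly [9] proposed maximising $E\ln X$ and solved the problem for win bets on a horse race. O'Brian [13] extended the solution to events forming a tree, such as win, Exacta and Trifecta bets. His algorithm takes the probability $p_\alpha$ and return $T_\alpha$ of each bet and produces the stakes by rational operations.

The dual of O'Brian's problem is a resource allocation problem on a polymatroid, solvable in $O(n\log n)$ operations by results of Fujishige [5] and Hochbaum and Hong [6]; see [15]. Long [10] gives an exact solution for the full menu of parlays on independent races. Kelly's criterion for general overlapping bets is discussed in [8].

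Two difficulties arise on leaving O'Brian's setting. Suppose that we can bet on the winner together with the second horse, and also on the winner together with the winning margin. These bets overlap, and their individual probabilities no longer determine the distribution of $X$. In addition, a gambler may be prepared to assert only a lower bound for each probability. We deal with both by keeping O'Brian's data and maximising the growth rate which they guarantee:

$$R(x)=\inf_{P\in\mathcal P}E_P\ln X,\qquad \mathcal P=\{P:\ P(U_\alpha)\ge p_\alpha\text{ for all }\alpha\}.\tag{1}$$

Here $P$ ranges over probability distributions on $\Omega$. In O'Brian's setting $\mathcal P$ has one member, so (1) is his objective.

Our main result solves (1) exactly when the bets have a *series-parallel* structure. This means that an event may be subdivided in several logically independent ways, and each of the resulting events may be subdivided again in the same manner. We assume only that the bounds are consistent and that ruin can be avoided. We also prove a converse: every other system of complete books has rational data with an irrational optimum. This applies to Place bets, and to Quinella bets combined with win bets, the two exceptions noted in [13].

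Sun and Boyd [18] treat worst-case Kelly problems by numerical convex optimisation over a list of outcomes. Here that list may be exponentially long. We construct instead a least favourable distribution, following the idea of Huber and Strassen [7], which Schied [14] applied to robust investment. Their theorem requires the lower probability $\inf_{P\in\mathcal P}P(\cdot)$ to be supermodular. This already fails for two events of probability $1/2$ with unknown dependence, whose union and intersection have lower probabilities $1/2$ and $0$.

Our rule for combining different subdivisions of one event corresponds to the least upper bound of two-state experiments in Blackwell's order [2]. De Oliveira, Ishii and Lin [4] used that bound for decisions based on signals of unknown correlation. The new step is to make it compatible with exclusive alternatives, prices and probability bounds at every level of a hierarchy. Our converse has an analogue for greedy flow algorithms in [1].

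Sections 2–5 state and prove the main theorem, and Section 6 gives the converse. We then consider other utilities and independent games, and finish with examples.

## 2. Formulation of the Worst-Case Problem

A *series-parallel tree* is a finite tree with root $0$, in which every vertex other than a leaf is marked as a *choice* or a *fork*. Write $C(\alpha)$ for the set of children of $\alpha$.

An *outcome* is obtained by starting at the root and proceeding to exactly one child of every choice reached, and to all children of every fork reached. Let $\Omega$ be the set of outcomes and $U_\alpha$ the event that $\alpha$ is reached.

Thus the children of a choice partition its event. The children of a fork all represent the same event, which they go on to subdivide in different ways. Outcomes correspond to paths through a series-parallel network, with forks as series connections and choices as parallel connections.

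Each vertex carries a bound $p_\alpha\in[0,1]$, with $p_0=1$, and a return $T_\alpha\ge0$. A stake at the root represents cash, and $T_\alpha=0$ means that no bet is offered. A *unit* of an event is a holding which pays 1 on that event and 0 elsewhere. Bought directly, a unit of $U_\alpha$ costs $c_\alpha=T_\alpha^{-1}\in(0,+\infty]$.

**Theorem 1.** *Consider a series-parallel tree with $n\ge2$ vertices. Suppose that $\mathcal P$ is nonempty and that some portfolio has $X>0$ on all of $\Omega$, as happens when $T_0>0$.*

(a) *A portfolio maximising (1) can be computed exactly with $O(n\log n)$ additions, subtractions, multiplications, divisions and comparisons. In particular its stakes are rational when the data are rational.*

(b) *Every deterministic algorithm which solves this problem for all such trees by these operations needs $\Omega(n\log n)$ comparisons in the worst case.*

O'Brian's problem is the case with no forks and with $p_\alpha=\sum_{\beta\in C(\alpha)}p_\beta$ at each choice. The assumptions of Theorem 1 remain in force through Section 5.

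## 3. Construction of the Portfolio

Working upwards from the leaves, define numbers $m_\alpha,\kappa_\alpha$ and a function $G_\alpha$ of a real variable $t$ by the following rules, in which $\beta$ ranges over $C(\alpha)$.

| $\alpha$ | $m_\alpha$ | $\kappa_\alpha$ | $G_\alpha(t)$ |
|---|---|---|---|
| leaf | $p_\alpha$ | $c_\alpha$ | $\max(m_\alpha t-\kappa_\alpha,\ 0)$ |
| choice | $\max(p_\alpha,\sum m_\beta)$ | $\min(c_\alpha,\sum\kappa_\beta)$ | $\max(m_\alpha t-\kappa_\alpha,\ \sum G_\beta(t))$ |
| fork | $\max(p_\alpha,\max m_\beta)$ | $\min(c_\alpha,\min\kappa_\beta)$ | $\max(m_\alpha t-\kappa_\alpha,\ \max G_\beta(t))$ |

In O'Brian's setting these functions are related to his $F_\alpha$ by

$$\min(F_\alpha(z),T_\alpha^{-1})=p_\alpha/z-G_\alpha(1/z).$$

Call a set $K$ of vertices a *parcel* if their events are pairwise disjoint. Put $m(K)=\sum_{\gamma\in K}m_\gamma$ and $\kappa(K)=\sum_{\gamma\in K}\kappa_\gamma$.

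**Proposition 1.**

(a) *Every $P\in\mathcal P$ has $P(U_\alpha)\ge m_\alpha$. Hence $m_0=1$.*

(b) *If $\kappa_\alpha$ is finite, a unit of $U_\alpha$ can be assembled for $\kappa_\alpha$. Also $\kappa_0$ is finite.*

(c) *When sums are distributed over maxima, $G_\alpha$ becomes a maximum of terms $m(K)t-\kappa(K)$. Here $K$ is a parcel in the subtree at $\alpha$, and $m(K)\le m_\alpha$.*

(d) *$G_\alpha$ is convex and piecewise linear, has slopes in $[0,m_\alpha]$, and vanishes on $(-\infty,\varepsilon]$ for some $\varepsilon>0$.*

*Proof.* Part (a) follows by induction, since probabilities add at a choice and are equal at a fork.

For (b), buy the unit directly if $\kappa_\alpha=c_\alpha$. Otherwise assemble a unit for every child of a choice, or for the cheapest child of a fork. If $\kappa_\alpha=+\infty$, then $T_\alpha=0$, and $\kappa_\beta=+\infty$ for some child of a choice and for all children of a fork. So $\kappa_0=+\infty$ would give an outcome on which every bet pays nothing, contrary to assumption.

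For (c), a term corresponds to $\{\alpha\}$, to the empty set at a leaf, to a parcel from one child of a fork, or to a union of parcels, one from each child of a choice. In the last case the children have disjoint events, so the union is a parcel. The bound on $m(K)$ is preserved in each case.

Finally, the empty parcel always occurs, and all others have $\kappa(K)>0$. This gives (d). □

Since $G_0(t)\ge t-\kappa_0$, the last slope of $G_0$ is 1. We can therefore write

$$G_0(t)=\sum_{j=1}^k\lambda_j(t-t_j)^+,\qquad 0<t_1<\dots<t_k,\quad\lambda_j>0,\quad\sum_j\lambda_j=1.\tag{2}$$

The linear piece beginning at $t_j$ is $s_jt-r_j$, where

$$s_j=\sum_{i\le j}\lambda_i,\qquad r_j=\sum_{i\le j}\lambda_it_i .$$

In particular $r_k\le\kappa_0$. By Proposition 1 there is a parcel $K_j$ with $m(K_j)=s_j$ and $\kappa(K_j)=r_j$. A unit of $K_j$, meaning a unit of each of its events, costs $r_j$. Its payoff $I_j$ is 0 or 1, and $E_PI_j\ge s_j$ for every $P\in\mathcal P$.

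The next proposition is a form of the classical fact that a risk-averse gambler does worst when the bets succeed together.

**Proposition 2.** *Let $w_1\ge\dots\ge w_k>w_{k+1}=0$. Holding $d_j=w_j-w_{j+1}$ units of each $K_j$ costs $\sum_j\lambda_jt_jw_j$. The payoff $X$ satisfies*

$$E_P\,u(X)\ge\sum_j\lambda_ju(w_j)$$

*for every $P\in\mathcal P$ and every concave nondecreasing $u$ on $(0,\infty)$.*

*Proof.* The cost is $\sum d_jr_j=\sum\lambda_jt_jw_j$. Since $s_k=1$, we have $I_k=1$ almost surely. Starting from $w_k$, add the terms $d_jI_j$ in the order $j=k-1,\dots,1$. The running total before step $j$ is at most $w_{j+1}$, so concavity gives

$$u(X)\ge u(w_k)+\sum_{j<k}I_j\,\bigl(u(w_j)-u(w_{j+1})\bigr).$$

Take expectations, use $E_PI_j\ge s_j$, and sum by parts. □

With $w_j=1/t_j$ the cost is 1. The resulting portfolio $x^*$ holds

$$d_j=\frac1{t_j}-\frac1{t_{j+1}}\quad\text{units of }K_j,\qquad t_{k+1}=+\infty,\tag{3}$$

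and satisfies

$$R(x^*)\ge R^*:=-\sum_j\lambda_j\ln t_j .\tag{4}$$

It remains to show that no portfolio guarantees more.

## 4. Construction of a Least Favourable Distribution

We seek a random outcome with distribution in $\mathcal P$, together with a random variable $\tau$ taking the value $t_j$ with probability $\lambda_j$, such that

$$T_\alpha\,E(\tau\,1_{U_\alpha})\le1\qquad\text{for all }\alpha.\tag{5}$$

These are the Kuhn-Tucker inequalities for Kelly's problem, with $\tau$ in the role of $1/X$. We obtain them by passing the distribution of $\tau$ down the tree.

A *profile* is a nonnegative measure $\mu$ on $(0,\infty)$ with finite support. Write $|\mu|$ for its mass, $e(\mu)$ for its first moment, and

$$H_\mu(t)=\sum_\sigma\mu(\sigma)(t-\sigma)^+ .$$

Then $H_\mu(t)\ge|\mu|t-e(\mu)$, with equality for large $t$. Every convex function with finitely many linear pieces which vanishes on some $(-\infty,\varepsilon]$, $\varepsilon>0$, is of the form $H_\mu$. The atoms of $\mu$ are the jumps in its slope.

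Call $\mu$ *admissible at $\alpha$* if

$$|\mu|\ge m_\alpha,\qquad e(\mu)\le\kappa_\alpha,\qquad H_\mu\ge G_\alpha.\tag{6}$$

We use the dilation theorem [3, 17] in the following form. *If profiles $\nu,\mu$ have the same mass and first moment, and $H_\nu\le H_\mu$, then there is a stochastic matrix $D$, with rows indexed by the support of $\nu$ and columns by that of $\mu$, such that $\nu D=\mu$ and row $\sigma$ has mean $\sigma$.*

**Proposition 3.** *Let $\mu$ be admissible at $\alpha$. If $\alpha$ is a fork, then $\mu$ is admissible at each child. If $\alpha$ is a choice, then $\mu=\sum_{\beta\in C(\alpha)}\mu_\beta$ with each $\mu_\beta$ admissible at $\beta$.*

*Proof.* At a fork we have $m_\beta\le m_\alpha$, $\kappa_\beta\ge\kappa_\alpha$ and $G_\beta\le G_\alpha$, which proves the first statement.

Let $\alpha$ be a choice. If $\mu=0$, all $m_\beta$ and $G_\beta$ vanish and we take $\mu_\beta=0$. Otherwise consider

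$$|\mu|t-e(\mu)-\sum_\beta G_\beta(t).$$

This is negative at $t=0$. For large $t$ it equals $H_\mu(t)-\sum G_\beta(t)$, which is nonnegative by (6). So it vanishes at some $\theta>0$.

We next choose masses $M_\beta$ with sum $|\mu|$ and

$$m_\beta\le M_\beta\le\frac{G_\beta(\theta)+\kappa_\beta}{\theta}.\tag{7}$$

Each interval is nonempty, since $G_\beta(\theta)\ge m_\beta\theta-\kappa_\beta$. The lower endpoints sum to at most $m_\alpha\le|\mu|$. The upper endpoints, which may be infinite, sum to

$$|\mu|+\frac{\sum\kappa_\beta-e(\mu)}{\theta}\ge|\mu|,$$

because $e(\mu)\le\kappa_\alpha\le\sum\kappa_\beta$. Hence the choice is possible.

The slopes of $G_\beta$ are at most $M_\beta$, so there is a profile $\nu_\beta$ with

$$H_{\nu_\beta}(t)=\begin{cases}G_\beta(t)&t\le\theta,\\ G_\beta(\theta)+M_\beta(t-\theta)&t\ge\theta,\end{cases}$$

and $H_{\nu_\beta}\ge G_\beta$. Its mass is $M_\beta$ and its first moment is $M_\beta\theta-G_\beta(\theta)$. By (7) it is admissible at $\beta$.

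Put $\nu=\sum\nu_\beta$. This has mass $|\mu|$ and, by the definition of $\theta$, first moment $e(\mu)$. For $t\le\theta$ we have $H_\nu(t)=\sum G_\beta(t)\le H_\mu(t)$. For $t\ge\theta$ we have $H_\nu(t)=|\mu|t-e(\mu)\le H_\mu(t)$.

Take $D$ from the dilation theorem and set $\mu_\beta=\nu_\beta D$. These profiles sum to $\mu$. Each has the mass and first moment of $\nu_\beta$, and Jensen's inequality gives $H_{\mu_\beta}\ge H_{\nu_\beta}$. Thus each is admissible. □

**Proposition 4.** *There are a random outcome with distribution $P^*\in\mathcal P$ and a random variable $\tau$ with $\Pr(\tau=t_j)=\lambda_j$ which satisfy (5). The maximum of (1) is $R^*$, attained at $x^*$. For this random outcome, every optimal portfolio has $X=1/\tau$ almost surely.*

*Proof.* Let $\mu_0$ have mass $\lambda_j$ at $t_j$. Then $|\mu_0|=1$, $e(\mu_0)=r_k\le\kappa_0$ and $H_{\mu_0}=G_0$, so $\mu_0$ is admissible at the root. Proposition 3 gives admissible profiles $\mu_\alpha$ at all vertices, copied at forks and split at choices.

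Draw $\tau$ from $\mu_0$ and descend the tree. At each choice $\alpha$ reached, select the child $\beta$ with probability $\mu_\beta(\tau)/\mu_\alpha(\tau)$, the selections being independent given $\tau$. By induction,

$$\Pr(\alpha\text{ is reached and }\tau=t)=\mu_\alpha(t).$$

Hence $P^*(U_\alpha)=|\mu_\alpha|\ge p_\alpha$ and $E(\tau1_{U_\alpha})=e(\mu_\alpha)\le c_\alpha$. This proves (5).

For any portfolio $x$, (5) gives $E(\tau X)\le1$. Since $\ln y\le y-1$,

$$R(x)\le E_{P^*}\ln X=R^*+E\ln(\tau X)\le R^* .$$

Equality requires $\tau X=1$ almost surely. By (4), $x^*$ attains the bound. □

The distribution $P^*$ serves only as a certificate and need not be computed. The proof also shows that $x^*$ remains optimal under any further restriction on $\mathcal P$ which $P^*$ satisfies.

## 5. Cost of the Calculation

The numbers $m_\alpha$ and $\kappa_\alpha$ take $O(n)$ operations. Listing all the functions $G_\alpha$, or all the parcels $K_j$, could take quadratically many. We avoid this by tree contraction [12].

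*Proof of Theorem 1(a).* Write $G_0$ as a binary formula in $+$ and $\max$. It has at most $2n$ inputs, namely the lines $m_\alpha t-\kappa_\alpha$ and some zeros.

Represent a convex piecewise linear function by its lines in order of slope, and $-\infty$ by the empty list. The sum or maximum of functions with $a$ and $b$ lines has at most $a+b$ lines, and is found by merging in $O(a+b+1)$ operations. Each new line is a copy of one old line or the sum of two. We store pointers to these old lines.

Add an edge above the root of the formula. Label every edge with a map $Z\mapsto\max(A,B+Z)$, to be applied to the value passing up it. Initially $A=-\infty$ and $B=0$.

Suppose an operation has an input as a child, which delivers the value $f$ along its edge. Let $(A',B')$ label the edge from its other child, and $(A,B)$ the edge above it. Delete the operation and that input, and replace the three edges by one, labelled

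$$\begin{aligned}&\bigl(\max(A,\ B+f+A'),\ \ B+f+B'\bigr)&&\text{for a sum},\\&\bigl(\max(A,\ B+\max(f,A')),\ \ B+B'\bigr)&&\text{for a maximum}.\end{aligned}$$

The value of the formula is unchanged.

Each label describes the portion of the original formula absorbed into its edge. Its first entry is the value of that portion at $Z=-\infty$. Its second is the sum of the subformulas added to $Z$ on the way up. Both expressions use each absorbed input at most once. So if $N$ inputs have been absorbed, each entry has at most $N+1$ lines.

If $L\ge2$ inputs remain, at least $L/2$ operations have an input as a child. At least $L/4$ of these have depths of the same parity, and therefore have disjoint triples of incident edges. Contracting all of them costs $O(n)$ in total. After $O(\log n)$ such rounds one input and one edge remain, and we obtain (2).

The contractions use only the associative, commutative and distributive laws. Following pointers from a line of $G_0$ therefore yields a term in the expansion of the original formula. By Proposition 1(c) this identifies a parcel, which we take as $K_j$ for the line $s_jt-r_j$.

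Give that line the weight $d_j$ from (3). Visit the $O(n\log n)$ stored lines in reverse order of creation, adding the weight of each to the lines it points to. The input belonging to $\alpha$ receives $\sum_{j:\alpha\in K_j}d_j$, the required number of units of $U_\alpha$. One downward pass through the original tree converts these units to stakes, as in Proposition 1(b). The result is $x^*$. □

*Proof of Theorem 1(b).* Let the root be a fork with $T_0=1$ and $N$ children, each a choice between two leaves. One leaf of the $i$th choice has bound $p_i\in(0,1)$ and price $c_i=p_i^2$. All other vertices below the root have zero bound and zero return. Then

$$G_0(t)=\max\bigl(0,\ t-1,\ \max_i(p_it-p_i^2)\bigr).$$

If the $p_i$ are distinct, $s_1<\dots<s_N$ are their sorted values. With $s_0=0$ and $s_{N+1}=1$ we have $r_j=s_j^2$ and $t_j=s_{j-1}+s_j$.

Let $U$ be the event with bound $s_j$, and let $t_j<t<t_{j+1}$. In the setting of Proposition 4,

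$$E\bigl((t-\tau)1_U\bigr)\ge ts_j-r_j=E(t-\tau)^+ ,$$

so $U=\{\tau\le t_j\}$ almost surely. The condition $X=1/\tau$ now shows that every optimal portfolio holds

$$\frac1{s_{j-1}+s_j}-\frac1{s_j+s_{j+1}}$$

units of $U$. As a rational function of the $p_i$, this identifies the predecessor and successor of $s_j$. The $N!$ orderings therefore give distinct tuples of rational functions.

For a fixed sequence of comparison results, an algorithm returns a fixed tuple of rational functions. Distinct tuples agree only on a set of measure zero, so at least $N!$ sequences occur. Some input thus needs $\log_3N!$ comparisons, while $n=3N+1$. □

## 6. Necessity of the Series-Parallel Structure

A *book* is a partition of $\Omega$ into nonempty events. The win market and the Quinella market are books, and any single bet forms a book with its complement.

Let $\mathcal E$ be a union of books on a finite set $\Omega$, including the book $\{\Omega\}$. We identify outcomes which belong to exactly the same members of $\mathcal E$. Problem (1) makes sense for any such system.

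**Theorem 2.** *For a union of books $\mathcal E$ as above, the following are equivalent.*

(a) *For all rational bounds and returns on $\mathcal E$ with $\mathcal P\ne\emptyset$ and $T_\Omega>0$, some portfolio maximising (1) has rational stakes.*

(b) *Every pairwise intersecting subfamily of $\mathcal E$ has a common outcome, and there are no four events $U,U',V',V$ in $\mathcal E$ whose disjoint pairs are exactly $\{U,U'\}$, $\{U',V'\}$ and $\{V',V\}$.*

(c) *$\Omega$ can be identified with the outcomes of a series-parallel tree so that each member of $\mathcal E$ is one of the $U_\alpha$.*

*Proof.* To obtain (a) from (c), assign the data of $\Omega$ to the root and those of each other event to one vertex representing it. Give the remaining vertices zero bound and return, and apply Theorem 1.

Suppose that (b) fails. We find events $U,V$ and consistent bounds which force

$$P(U\setminus V)=P(V\setminus U)=P(U\cap V)=\tfrac13.\tag{8}$$

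Bounds on proper events not mentioned below are zero.

If the first condition fails, take a minimal pairwise intersecting family $U_1,\dots,U_r$ with empty intersection. Then $r\ge3$. Give $U_1,U_2,U_3$ the bound $2/3$ and the other $U_i$ the bound 1. By minimality there is an outcome $\omega_i$ in all these events except $U_i$, and the uniform distribution on $\omega_1,\omega_2,\omega_3$ lies in $\mathcal P$. For any $P\in\mathcal P$, the complements of the $U_i$ cover $\Omega$ and have total probability at most 1. They are therefore almost surely disjoint, and all the bounds are attained. This gives (8) for $U=U_1$, $V=U_2$.

If the second condition fails, give $U,V$ the bound $2/3$ and $U',V'$ the bound $1/3$. The uniform distribution on three outcomes, taken from $U\cap V'$, $U'\cap V$ and $U\cap V$, lies in $\mathcal P$. For any $P\in\mathcal P$, the disjoint events $U',V'$ have probability $1/3$ and are almost surely the complements of $U,V$. Again (8) follows.

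Now set $T_U=8$, $T_V=4$, $T_\Omega=1$ and all other returns to zero. A unit divided equally between $U$ and $V$ returns at least 2 almost surely, so an optimal portfolio uses only these two bets. With stake $x$ on $U$, its growth rate is

$$\tfrac13\bigl(\ln 8x+\ln4(1-x)+\ln4(1+x)\bigr).$$

The unique maximum is at $x=1/\sqrt3$. Hence (a) implies (b).

Finally assume (b), and form the graph on $\mathcal E$ which joins disjoint events. The events containing an outcome $\omega$ form an independent set. It is maximal, since an event missing $\omega$ is disjoint from the member of its book which contains $\omega$. By the first condition in (b), every maximal independent set arises in this way. Thus $\Omega$ is identified with the maximal independent sets.

The second condition says that the graph has no induced path on four vertices. By Seinsche's theorem [16], if such a graph has at least two vertices then it or its complement is disconnected. In the first case form a fork whose children are the components. In the second form a choice whose children are the components of the complement. Repeat on these induced subgraphs until single events remain as leaves.

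At a fork, a maximal independent set is a union of one such set from each child. At a choice, it is such a set from exactly one child. The maximal independent sets therefore correspond to the outcomes of the tree, which proves (c). □

With at least four runners and three places paid, four Place bets violate the first condition in (b). With at least three runners, win and Quinella bets violate the second. Take $U,U'$ to be wins for runners 1 and 2, and $V',V$ to be the Quinellas $\{1,3\}$ and $\{1,2\}$. In neither system can finitely many rational operations, with rational constants, always produce the optimum.

## 7. Other Utilities and Independent Games

Long [11] shows that, for independent win markets with known probabilities, the selection of bets is the same for a broad class of utilities and can be made one race at a time. The parcels $K_j$ have a corresponding property.

Consider finitely many series-parallel games played at once from a common fund. Each has consistent bounds and $T_0=1$. Assume that no game offers a sure profit, that is, a portfolio with $X>1$ almost surely under all its permitted distributions. Then each game has $r_k=1$, and we may take its last parcel to be cash.

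**Proposition 5.** *Under these assumptions, let $u$ be increasing, strictly concave and differentiable on $(0,\infty)$, with $u'(0+)=+\infty$ and $u(0)=u(0+)$. The least value of $E\,u(X)$ over products of permitted distributions is maximised by a portfolio consisting of a positive amount of cash and positive amounts of the parcels $K_1,\dots,K_{k-1}$ of every game.*

*Proof.* Carry out the construction of Proposition 4 independently for each game $i$. This gives variables $\tau_i$ of mean 1. Maximise $E\,u(W)$ over the compact set of variables

$$W=\sum_if_i(\tau_i)\ge0\qquad\text{with}\qquad E\Bigl(W\prod_i\tau_i\Bigr)=\sum_iE\bigl(\tau_if_i(\tau_i)\bigr)=1 .$$

A maximiser exists by upper semicontinuity. It is strictly positive, since otherwise mixing it with the constant 1 would improve it.

The Lagrange conditions give $E(u'(W)\mid\tau_i)=\eta\tau_i$ with $\eta>0$. By independence and strict concavity, each $f_i$ is strictly decreasing. So $W$ is a positive constant plus a positive combination of the indicators $1\{\tau_i\le t_j\}$, where $j<k$ runs over the levels of game $i$.

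Replace the constant by cash and each indicator by a unit of the corresponding parcel. The cost is 1, since $E(\tau_i1\{\tau_i\le t_j\})=r_j$. Apply Proposition 2 to one game at a time, conditionally on the others. It shows that this portfolio guarantees $E\,u(W)$.

Conversely, write the payoff of any portfolio as $\sum X_i$, with $X_i$ from game $i$. Under the product of the distributions $P^*$, put $g_i=E(X_i\mid\tau_i)$. Then $\sum E(\tau_ig_i)\le1$ by (5). Jensen's inequality and monotonicity give $E\,u(\sum X_i)\le E\,u(\sum g_i)\le E\,u(W)$. □

This determines which bets to make. The stakes in Proposition 5 need not be rational.

## 8. Examples

**8.1. Win bets with lower bounds.** Let the root be a choice among the runners, with $T_0=1$, $\sum p_i\le1$ and $\sum c_i>1$. Then

$$G_0(t)=\max\Bigl(t-1,\ \sum_i(p_it-c_i)^+\Bigr).$$

The two expressions meet at $t_k$. Let $S$ be the set of runners with $p_it_k>c_i$. The sums in (3) telescope, giving

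$$x_0=\frac1{t_k}=\frac{1-\sum_Sp_i}{1-\sum_Sc_i},\qquad x_i=(p_i-x_0c_i)^+ .$$

This is Kelly's formula. The unassigned probability acts like an extra runner on which no bet is offered.

**8.2. Bets of unknown dependence.** Take the tree in the proof of Theorem 1(b), now with arbitrary bounds and prices. The points $(s_j,r_j)$ are the successive vertices after the origin on the lower convex hull of $(0,0)$, $(1,1)$ and the points $(p_i,c_i)$. A bet lying strictly above this hull receives no stake in $x^*$, even if $p_iT_i>1$.

**8.3. Win, Exacta and margin.** In a race with three runners, let the win for runner 1 be a fork. One branch chooses the second horse, giving the Exactas 12 and 13. The other chooses a short or long winning margin, giving bets 1s and 1l. The two branch vertices carry no data of their own. Table 1 gives the data and the optimal stakes.

| $\alpha$ | 0 | 1 | 2 | 3 | 12 | 13 | 1s | 1l |
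|---|---|---|---|---|---|---|---|---|
| $p_\alpha$ | 1 | 0.50 | 0.25 | 0.20 | 0.30 | 0.15 | 0.35 | 0.10 |
| $T_\alpha$ | 1 | 2.5 | 5 | 2 | 5 | 4 | 2.5 | 20 |
| $x^*_\alpha$ | 5/8 | 3/20 | 1/8 | 0 | 1/15 | 0 | 0 | 1/30 |

Table 1. Optimal portfolio for win, Exacta and margin bets

At the fork,

$$G_1(t)=\max(0,\ 0.1t-0.05,\ 0.3t-0.2,\ 0.5t-0.4).$$

Adding the other runners and comparing with $t-1$ gives Table 2.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $t_j$ | 0.5 | 0.75 | 0.8 | 1 | 1.6 |
| $\lambda_j$ | 0.10 | 0.20 | 0.25 | 0.20 | 0.25 |
| $K_j$ | {1l} | {12} | {12, 2} | {1, 2} | {0} |
| $d_j$ | 2/3 | 1/12 | 1/4 | 3/8 | 5/8 |

Table 2. Parcels and holdings

The guaranteed growth rate is approximately $0.0651$, and the portfolio uses the overlapping bets 12 and 1l. Reducing the market to a tree lowers the guarantee, to $0.0599$ if the margin bets are discarded and to $0.0610$ if the Exactas are discarded.
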